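\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\blackbox}{\hfill\rule{.05in}{.05in}}

\title{Breakdown and Minimax Robustness of Meta Estimation from Block Means and Variances in the MapReduce Paradigm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Reduce-step of a MapReduce analysis usually sees only the output of non-robust fits, so one bad record can spoil a whole block. Zhou and Song (2017) argued that dilution of outliers and weighting by variances nevertheless protect the combined estimator. They left open its breakdown point and the best use of these two mechanisms. We study both questions for $K$ blocks of $m$ independent and identically distributed records, $n=Km$, under Huber contamination at a small rate $\eps$. For a mean vector of fixed dimension, block means and covariances permit consistent estimation up to the sharp threshold $\eps m=\log K$, where almost every block is contaminated. Beyond it every combination rule breaks down. We give a rule that weights blocks exponentially in their variances and uses known bounds on $\eps$ and on the $q$th moment. If $2\le q\le4$, $\eps m$ is bounded and $K$ is a large enough multiple of the dimension $p$, it attains the rate $(p/n)^{1/2}+\eps^{1-1/q}$, which is optimal even with access to all records. For $q>4$ the summaries force an additional error $\eps m^{1/4}(\log n)^{-3/4}$. This order is exact when sampling error is polynomially smaller and there are enough clean blocks. For bounded $\eps m$, rules that ignore the variances have error of order at least $\eps(m/\log n)^{1/2}$. We also bound the bias of the Rao-type confidence distribution estimator of a mean, locate its breakdown threshold in the scalar case, and extend the upper bounds to estimating functions and least squares on bounded parameter sets.
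\end{abstract}

\section{Introduction}

Large datasets are routinely stored in blocks on separate servers and analysed in the MapReduce paradigm. In the Map-step, standard software is run on each block. In the Reduce-step, the outputs are merged. The individual records are often unavailable at the second step, because reloading them is expensive or sharing them is not permitted. Gross errors, however, occur in individual records, and standard software is seldom robust. Any protection must then come from the Reduce-step.

Consider a parameter $\theta_0\in\mathbb R^p$ defined by an estimating function, $E\psi(W;\theta_0)=0$, and $n=Km$ records $W_{k,i}$ held in $K$ blocks of size $m$. Write
\begin{equation}\label{eq:summ}
\psi_k(\theta)=\frac1m\sum_{i=1}^m\psi(W_{k,i};\theta),\qquad
V_k(\theta)=\frac1m\sum_{i=1}^m\psi(W_{k,i};\theta)\psi(W_{k,i};\theta)^T .
\end{equation}
Let $\hat\theta_k$ be the root of $\psi_k$ and let $\hat V_k=V_k(\hat\theta_k)$. Extending the confidence distribution method of Liu, Liu and Xie (2015), Zhou and Song (2017) introduced the Rao-type confidence distribution (Rao-CD) estimator
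\begin{equation}\label{eq:rcd}
\hat\theta_{rcd}=\arg\min_\theta\sum_{k=1}^K\psi_k(\theta)^T\hat V_k^{-1}\psi_k(\theta).
\end{equation}
In their simulations it resisted outliers much better than the full-data estimator. They gave two reasons: splitting leaves some blocks free of outliers, and the other blocks report inflated variances and so receive little weight. Their concluding section raises two questions.
\begin{itemize}
\item[(a)] How much contamination does this method tolerate before it breaks down?
\item[(b)] How should dilution and down-weighting be used to obtain the most robustness?
\end{itemize}

Later work on estimated weights has mainly concerned uncontaminated data (Gu and Chen, 2022; Guerre and Wang, 2026). Robust combination rules, such as the median of means (Lugosi and Mendelson, 2019) and Byzantine-tolerant aggregation (Yin et al., 2018), treat a contaminated block as one bad observation and need a majority of clean blocks. The closest work to ours is Minsker and Ndaoud (2021). They weight scalar block means by negative powers of the block standard deviations, and prove efficiency and stability when the number of outliers is a fraction of $K$. These methods allow outliers to be placed adversarially, which we do not. With a proportion $\eps$ of bad records they require $\eps m<1$, and their error bounds contain a term of order at least $\eps m^{1/2}$. In contrast, with all records in hand and $q$ bounded moments, the optimal contamination error is $\eps^{1-1/q}$ (see Lugosi and Mendelson, 2021). At $\eps m=1$ and $q=4$ the two orders are $m^{-1/2}$ and $m^{-3/4}$.

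We show that the reported variances are enough to close this gap. The idea is simplest for scalar $\psi$. Give block $k$ the weight
\[
\exp\{-bmV_k(\theta)\}=\prod_{i=1}^m\exp\{-b\,\psi(W_{k,i};\theta)^2\}.
\]
The left side depends only on the summary, while the right side is a product over independent records. In expectation, weighting the blocks is therefore exactly the same as weighting each record by $\exp(-b\psi^2)$. Combining several values of $b$ lets the reducer trim records that it never sees.

Exponential weights on individual records are familiar in robust fitting (Windham, 1995; Li et al., 2021). Recovering a distribution from sums through the root of a transform is used for aggregated data (Linton and Whang, 2002; Meister, 2007). We also use the standard devices of medians over groups and nets of directions, and one lower bound uses moment matching as in Lepski, Nemirovski and Spokoiny (1999). The results obtained from these tools concern four aspects.

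(i) \emph{Breakdown.} For a mean of fixed dimension, with $K\to\infty$ and $\eps\to0$, the summaries tolerate about $K\log K$ randomly placed outliers, and no rule tolerates more.

(ii) \emph{Optimality.} For a mean with $2\le q\le4$ moments, small $\eps$ and enough clean blocks, the full-data contamination error $\eps^{1-1/q}$ is attained with no factor depending on the dimension. With lighter tails a new term $\eps m^{1/4}(\log n)^{-3/4}$ appears. Corollary 1 states when the upper and lower bounds agree up to constants.

(iii) \emph{The Rao-CD estimator.} In the location model, with $\eps m$ converging to a positive limit, its asymptotic bias is at most $\frac12\{\eps(e^{\eps m}-1)\}^{1/2}$ standard deviations, and this order is attained. It is robust, but it is not optimal once more than two moments exist.

(iv) \emph{Generality.} The upper bounds extend to estimating functions on bounded parameter sets when the block summaries can be evaluated as functions of $\theta$. They also extend, with different exponents, to the usual output of least squares.

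Section 2 describes the model and Section 3 defines the estimator. Section 4 states the main theorems. Section 5 discusses implementation, Section 6 gives examples and Section 7 lists limitations. Conditions and proofs are collected in the Appendix.

\section{Summary statistics under contamination}

Following Huber (1964), the records are independent with common law
\[
P'=(1-\eps)P+\eps Q,\qquad 0<\eps\le1/2 .
\]
The clean law $P$ defines $\theta_0$, and $Q$ is arbitrary. Smaller contamination rates are included, since $Q$ may have a component equal to $P$. We call a record drawn from $Q$ an outlier, and a block without outliers clean. The mean number of outliers in a block is
\[
\lambda=\eps m,
\]
so about $Ke^{-\lambda}$ blocks are clean when $\eps$ is small.

In the \emph{location model}, $\psi(W;\theta)=W-\theta$ with $\theta\in\mathbb R^p$. Block $k$ reports its mean $\hat\theta_k$ and its covariance matrix $\hat V_k$. These determine both functions in (\ref{eq:summ}), because $V_k(\theta)=\hat V_k+(\hat\theta_k-\theta)(\hat\theta_k-\theta)^T$. Estimator (\ref{eq:rcd}) becomes
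\[
\hat\theta_{rcd}=\Big(\sum_k\hat V_k^{-1}\Big)^{-1}\sum_k\hat V_k^{-1}\hat\theta_k .
\]

Condition (C1) of Appendix A bounds the $q$th central moment of $P$ by one in every direction. Define the \emph{minimax error} $\rho^*$ as the infimum of all $\rho$ for which some function $\hat\theta$ of $(\hat\theta_k,\hat V_k)_{k\le K}$ satisfies
\[
\pr(\|\hat\theta-\theta_0\|>\rho)\le1/4\quad\text{for every $P$ satisfying (C1) and every $Q$.}
\]
If there is no such $\rho$, then $\rho^*=\infty$ and every combination rule breaks down.

\section{Tilted meta estimation from parallel datasets}

\subsection{A scalar building block}

Let $Y$ and $R\ge0$ be functions of a record, and suppose that $L$ blocks report the averages $\bar Y_k$ and $\bar R_k$. The target is $E_PY$. The main case is $R=Y^2$. For $b>0$ put
\begin{equation}\label{eq:A}
\hat A(b)=\Big(\frac1L\sum_{k=1}^Le^{-bm\bar R_k}\Big)^{1/m-1}\frac1L\sum_{k=1}^Le^{-bm\bar R_k}\,\bar Y_k .
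\end{equation}
If the two averages are replaced by their expectations, the right side equals $E_{P'}(Ye^{-bR})$.

We next combine exponentials into a weight that is close to one for moderate $R$ and small for large $R$. Fix $\delta\in(0,1)$ and an integer $J\ge1$. Let
\[
r=\lceil q/2\rceil,\qquad \alpha=\frac{\delta}{20r}\min\big(\eps^{2/q},\,J^{3/2}m^{-1/2}\big).
\]
Define polynomials $g$ and $h$, of degrees $J$ and $rJ$, by
\[
g(\cos^2\phi)=\cos^2\phi\,\Big(\frac{\sin J\phi}{J\sin\phi}\Big)^2,\qquad
h(w)=1-\{1-g(w)\}^r=\sum_{i=1}^{rJ}c_iw^i .
\]
The estimator of $E_PY$ is
\begin{equation}\label{eq:mu}
\hat\mu=\sum_{i=1}^{rJ}c_i\,\hat A(i\alpha/J^2).
\end{equation}
For $q=4$ and $J=1$ it is $2\hat A(\alpha)-\hat A(2\alpha)$. A larger $J$ allows sharper trimming at the price of a larger variance.

\begin{proposition}\label{prop:core}
Let $\gamma\in\{1/2,1\}$ and $q\ge4\gamma$. Suppose that $|Y|\le R^\gamma$ everywhere, $E_PR^{q/2}\le1$ and $\eps\le\delta/20$. There is a constant $C_0=C_0(q,\delta)$ such that, with
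\[
\Lambda_0=e^{(1+\delta)\lambda+C_0J},\qquad
\beta=C_0\big\{\eps^{1-2\gamma/q}+\eps\,(m^{1/2}J^{-3/2})^{\gamma}\big\},
\]
we have, for all $Q$, $L\ge\Lambda_0$ and $x>0$,
\[
\pr(|\hat\mu-E_PY|>\beta+x)\le e^{-L/\Lambda_0}+\frac{\Lambda_0}{mLx^2}.
\]
\end{proposition}

\subsection{Definition for the location model}

Fix $t\ge1$ and a sufficiently large absolute constant $M$. Form $G=\lceil2(p+t)\rceil$ disjoint groups of $2L$ blocks, where $L=\lfloor K/(2G)\rfloor$. Let $\mathcal U$ be a $1/2$-net of the unit sphere with at most $5^p$ points. For each group and each $u\in\mathcal U$, take two steps.
\begin{enumerate}
\item Among the first $L_0=\lceil10e^{(1+\delta)\lambda}\rceil$ blocks, find one with the smallest $u^T\hat V_ku$. Let $c=u^T\hat\theta_k$ for that block.
\item On the last $L$ blocks, compute (\ref{eq:mu}) with $Y=(u^TW-c)/(M+3)$ and $R=Y^2$. Return $c+(M+3)\hat\mu$.
\end{enumerate}
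Let $\hat\mu_u$ be the median of the $G$ returned values. The \emph{tilted meta estimator} is
\[
\hat\theta_{tilt}\in\arg\min_\theta\max_{u\in\mathcal U}|u^T\theta-\hat\mu_u| .
\]
It uses the data only through $(\hat\theta_k,\hat V_k)_{k\le K}$.

\section{Theoretical properties}

\subsection{Bias and breakdown of the Rao-CD estimator}

We begin with question (a). The proof is in Appendix B.1.

\begin{theorem}\label{th:rcd}
In the location model, fix $p$ and a law $P$ with nonsingular covariance $\Sigma$. Let $m,K\to\infty$, $\log K=o(m)$ and $\eps\to0$, and let $Q$ depend arbitrarily on $n$.
\begin{itemize}
\item[(a)] If $\lambda\to\lambda_0\in(0,\infty)$, then
\[
m^{1/2}\|\Sigma^{-1/2}(\hat\theta_{rcd}-\theta_0)\|\le b^*(\lambda_0)+o_p(1),\qquad b^*(\lambda)=\tfrac12\{\lambda(e^\lambda-1)\}^{1/2}.
\]
For $p=1$ there are point masses $Q$ for which the left side converges in probability to a number $b_*(\lambda_0)>0$. Moreover $b_*(\lambda)/b^*(\lambda)\to1$ as $\lambda\to0$ and as $\lambda\to\infty$.
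\item[(b)] Fix $\delta\in(0,1)$. If $\lambda\le(1-\delta)\log\min(m,K)$, then $\hat\theta_{rcd}$ is consistent. If $p=1$ and $\lambda\ge(1+\delta)\log\min(m,K)$, there are point masses $Q$ for which $\hat\theta_{rcd}\to\infty$ in probability.
\end{itemize}
\end{theorem}

Thus the estimator survives when most blocks contain outliers. With one outlier per block on average, however, its error can be of order $m^{-1/2}$, the same as that of a single clean block.

\subsection{Minimax optimality}

The next two theorems address question (b). They hold in finite samples and are proved in Appendices B.3 and B.4.

\begin{theorem}\label{th:upper}
Let $q\ge2$ and $\delta\in(0,1)$. There are positive constants $C$ and $\eps_0$, depending only on $(q,\delta)$, with the following property. Let $t\ge1$, let $J\ge1$ be an integer, and put $\Lambda=e^{(1+\delta)\lambda+CJ}$. If (C1) holds, $\eps\le\eps_0$ and $K\ge(p+t)\Lambda$, then for every $Q$, with probability at least $1-e^{-t}$,
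\[
\|\hat\theta_{tilt}-\theta_0\|\le C\left\{\sqrt{\frac{(p+t)\Lambda}{n}}+\eps^{1-1/q}+\frac{\eps\,m^{1/4}}{J^{3/4}}\right\}.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let $q\ge2$ and $n\ge3$. There is $c=c(q)>0$ such that
\begin{equation}\label{eq:lower}
\rho^*\ge c\left[\sqrt{\frac pn}+\eps^{1-1/q}+\sqrt{\frac{e^{\lambda}}{(1+\lambda)n}}+\min\Big\{1,\frac{\eps\,m^{1/4}}{(\log n)^{3/4}}\Big\}\right].
\end{equation}
The first two terms also bound the error of estimators that use all records. In addition:
\begin{itemize}
\item[(a)] if $K(1+\lambda)e^{-\lambda}<1/4$, then $\rho^*=\infty$;
\item[(b)] for rules that use only $\hat\theta_1,\dots,\hat\theta_K$, the minimax error is at least $c\min\{1,\eps(m/\log n)^{1/2}\}$.
\end{itemize}
For $p=1$, the last two terms of (\ref{eq:lower}) and statements (a) and (b) remain valid when $P$ is known to be normal with a given variance.
\end{theorem}

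\begin{corollary}\label{cor}
Fix $q\ge2$ and $\delta\in(0,1)$, and let $\eps$ be below a small constant depending on $(q,\delta)$.
\begin{itemize}
\item[(a)] Let $p$ be fixed, $K\to\infty$ and $\eps\to0$. If $\lambda\le(1-\delta)\log K$, then $\rho^*\to0$. If $\lambda\ge(1+\delta)\log K$, then $\rho^*=\infty$ eventually.
\item[(b)] If $q\le4$ and $K\ge Cpe^{(1+\delta)\lambda}$, then
\[
\rho^*\le C\big\{(pe^{(1+\delta)\lambda}/n)^{1/2}+\eps^{1-1/q}\big\}.
\]
If also $\lambda$ is bounded, or $pe^{(1+\delta)\lambda}\le n\eps^{2-2/q}$, then
\[
\rho^*\asymp(p/n)^{1/2}+\eps^{1-1/q},
\]
which is the minimax order with all records available.
\item[(c)] Put $\rho_n=\eps^{1-1/q}+\eps m^{1/4}(\log n)^{-3/4}$. If $n$ is large and $pe^{(1+\delta)\lambda}n^\delta\le\min(K,n\rho_n^2)$, then $\rho^*\asymp\rho_n$.
\end{itemize}
\end{corollary}

\begin{remark}
Reporting two moments gives the robustness associated with four, and little more. Take $p$ fixed, $\eps=1/m$ and $K\asymp m^a$ with $a>1/2$. Then $\rho^*\asymp m^{-(1-1/q)}$ for $q\le4$, whereas $\rho^*\asymp(m\log m)^{-3/4}$ for every $q>4$.
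\end{remark}

\begin{remark}
Random placement of the outliers matters. The proof of Theorem \ref{th:lower} shows that two outliers can erase all the information in a scalar block. Hence $2K$ deliberately placed outliers defeat every rule, while about $K\log K$ are needed when they fall at random.
\end{remark}

\begin{remark}
Efficiency on clean data can be kept. Let $\rho$ be the bound in Theorem \ref{th:upper}. Report the grand mean $K^{-1}\sum_k\hat\theta_k$ if it is within $2\rho$ of $\hat\theta_{tilt}$, and report $\hat\theta_{tilt}$ otherwise. The error bound becomes $3\rho$. For clean data, fixed $p$ and $t\to\infty$ arbitrarily slowly, the output equals the full-data estimator with probability tending to one.
\end{remark}

\subsection{General estimating functions}

Suppose that $|u^T\psi(w;\theta)|\le R(w;\theta,u)^\gamma$, and that the reducer can evaluate the block averages of $\psi$ and $R$. The summaries (\ref{eq:summ}) correspond to $R=(u^T\psi)^2$ and $\gamma=1/2$.

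Form $G=\lceil2(p+t)\rceil$ groups of $L=\lfloor K/G\rfloor$ blocks. Let $\hat\mu(\theta,u)$ be the median over the groups of (\ref{eq:mu}), computed with $Y=u^T\psi(W;\theta)$ and $R=R(W;\theta,u)$. With $\Lambda$ as below, put $s=\{(p+t)\Lambda/n\}^{1/2}$. Let $\tilde\theta$ minimize $\max_{u\in\mathcal U}|\hat\mu(\theta,u)|$ over a maximal $s$-separated subset of $\Theta$.

\begin{theorem}\label{th:gen}
Assume (C2) and (C3), and let $\delta\in(0,1)$, $\eps\le\delta/20$, $n\ge3$, $t\ge1$ and $J\ge1$. There is $C=C(q,\delta,B)$ such that, if $\Lambda=e^{(1+\delta)\lambda+CJ}$ and $K\ge(p\log n+t)\Lambda$, then for every $Q$, with probability at least $1-e^{-t}$,
\[
\|\tilde\theta-\theta_0\|\le C\left\{\sqrt{\frac{(p+t)\Lambda}{n}}+\eps^{1-2\gamma/q}+\eps\,(m^{1/2}J^{-3/2})^\gamma\right\}.
\]
\end{theorem}

For nonlinear $\psi$ the reducer may have only the pairs $(\hat\theta_k,\hat V_k)$. These still give consistency for as long as clean blocks remain.

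\begin{proposition}\label{prop:cons}
Assume (C4). Let block $k$ report $\hat V_k$ at a point $\hat\theta_k\in\Theta$ with $\|\psi_k(\hat\theta_k)\|\le m^{-1/4}$, and abstain if there is no such point. Let $k^*$ minimize $\tr\hat V_k$ among the reporting blocks. If $m\to\infty$, $\eps\to0$, $\log K=o(m)$ and $K(1-\eps)^m\to\infty$, then $\hat\theta_{k^*}\to\theta_0$ in probability, uniformly in $Q$.
\end{proposition}

The proofs are in Appendices B.6 and B.7.

\section{Implementation}

In the location model the Map-step is unchanged and there is one round of communication. For a given direction, the Reduce-step computes $K$ quadratic forms and $O(KJ)$ exponentials. The final minimization is a linear programme. For fixed $p$ and $t$, the cost of the Reduce-step is therefore $O(KJ)$.

The net $\mathcal U$ is exponentially large in $p$. Applying the scalar estimator to each coordinate avoids this cost, but multiplies the two contamination terms by $p^{1/2}$. The constants in the construction were chosen to keep the proofs short and have not been tuned numerically.

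\section{Several examples}

\subsection{A common mean}

Let $p=1$, $q=4$, $K\asymp n^{1/3}$ and $\eps=1/m$. There are of order $n^{1/3}$ outliers, and about 63\% of the blocks are contaminated. By Theorem \ref{th:rcd}, the Rao-CD estimator can have error of order $n^{-1/3}$. By Theorem \ref{th:lower}(b), every rule based only on the block means has worst-case error of order at least $n^{-1/3}(\log n)^{-1/2}$. By Theorem \ref{th:upper} with $J=1$, the tilted estimator has error of order $n^{-1/2}$.

\subsection{Least squares regression}

Let $\psi=x(y-x^T\theta)$. Here one leverage point can break the Rao-CD estimator. Take $p=1$, insert the record $(x,y)=(z,az)$ in block $k$, and let $z\to\infty$. Then $\hat\theta_k\to a$ and the slope of $\psi_k$ diverges. The value of $\psi$ at the inserted record is minus the sum of the other values, so $\hat V_k$ stays bounded. If the other blocks have positive variances, it follows that $\hat\theta_{rcd}\to a$, whatever $a$ is.

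Now take $\gamma=1$ and
\[
R=\{(u^Tx)^2+(y-x^T\theta)^2\}/2 .
\]
The block averages of $\psi$ and $R$ are determined by the fitted coefficients, the Gram matrix and the residual sum of squares. Suppose that $\Theta$ is bounded, that $y$ and all $u^Tx$ have bounded fourth moments, and that the eigenvalues of $E_Pxx^T$ are bounded away from zero. After $\psi$ and $R$ are divided by a constant, (C2) and (C3) hold with $q=4$. Apply Theorem \ref{th:gen} with $\delta/2$ in place of $\delta$ and $J=\lceil\delta\lambda/(2C)\rceil$. For small $\eps$ and $K\ge C'(p\log n+t)e^{(1+\delta)\lambda}$, it gives
\[
\|\tilde\theta-\theta_0\|\le C'\big[\{(p+t)e^{(1+\delta)\lambda}/n\}^{1/2}+\eps^{1/2}\big]
\]
with probability at least $1-e^{-t}$. Leverage points are allowed.

Under these moment conditions the order $\eps^{1/2}$ is optimal even with all records (compare Bakshi and Prasad, 2021). Indeed, put mass $1-\eps$ at $(1,0)$ and mass $\eps$ at $(\eps^{-1/4},\pm\eps^{-1/4})$. These two laws have a common contaminated version, and their slopes differ by an amount of order $\eps^{1/2}$.

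\subsection{Generalized estimating equations}

With the identity link and a fixed working covariance $\Omega$, a subject contributes $\psi=X^T\Omega^{-1}(y-X\theta)$. Then $\psi_k$ is affine and $V_k$ is quadratic in $\theta$, so a node can send all their coefficients in one round. Under (C2) and (C3), Theorem \ref{th:gen} applies with $\gamma=1/2$. With four moments of $\psi$ and the same choice of $J$ as above, the contamination term is $\eps^{3/4}$, whether responses or covariates are corrupted.

\section{Concluding remarks}

Block means and variances retain more information about individual outliers than inverse-variance weighting uses. With up to four moments and a bounded expected number of outliers per block, they support the full-data minimax rate for a mean. They remain useful until the clean blocks have almost run out.

The results have several limitations. Records are identically distributed, so outliers that cluster by site are not covered. The tilted estimator needs upper bounds on the contamination rate and the scale. Apart from the example in Section 6.2, the lower bounds concern the location model. For nonlinear $\psi$, Theorem \ref{th:gen} needs the summaries on a grid, and from $(\hat\theta_k,\hat V_k)$ alone we prove only consistency. Finally, when $p$ and $\lambda$ are both large, the upper bound contains the product of $p$ and $e^\lambda$, while the lower bound essentially contains their sum. We have not determined the correct dependence in that regime.

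\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bakshi, A. and Prasad, A. (2021) Robust linear regression: optimal rates in polynomial time. \emph{Proc. 53rd ACM Symp. Theory of Computing}.
\item Borwein, P. and Erd\'elyi, T. (1995) \emph{Polynomials and Polynomial Inequalities}. New York: Springer.
\item Chen, M., Gao, C. and Ren, Z. (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46.
\item Gu, J. and Chen, S. X. (2022) Weighted distributed estimation under heterogeneity. arXiv:2209.06482.
\item Guerre, E. and Wang, Y. (2026) Aggregating many estimators using estimated weights. arXiv:2609.19415.
\item Huber, P. J. (1964) Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113.
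\item Li, T., Beirami, A., Sanjabi, M. and Smith, V. (2021) Tilted empirical risk minimization. \emph{Int. Conf. Learning Representations}.
\item Linton, O. and Whang, Y.-J. (2002) Nonparametric estimation with aggregated data. \emph{Econometric Theory}, 18.
\item Liu, D., Liu, R. Y. and Xie, M. (2015) Multivariate meta-analysis of heterogeneous studies using only summary statistics: efficiency and robustness. \emph{J. Am. Statist. Ass.}, 110.
\item Lugosi, G. and Mendelson, S. (2019) Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 19.
\item Lugosi, G. and Mendelson, S. (2021) Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 49.
\item Meister, A. (2007) Optimal convergence rates for density estimation from grouped data. \emph{Statist. Probab. Lett.}, 77.
\item Minsker, S. and Ndaoud, M. (2021) Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. \emph{Electron. J. Statist.}, 15.
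\item Windham, M. P. (1995) Robustifying model fitting. \emph{J. R. Statist. Soc.} B, 57.
\item Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018) Byzantine-robust distributed learning: towards optimal statistical rates. \emph{Proc. 35th Int. Conf. Machine Learning}.
\item Zhou, L. and Song, P. X.-K. (2017) Scalable and efficient statistical inference with estimating functions in the MapReduce paradigm for big data. arXiv:1709.04389.
\end{list}

\appendix
\section{Notation and conditions}

We write $E$ and $E'$ for expectations of a function of one record under $P$ and $P'$, and $\mathbb E$ for expectation over the whole sample. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $L^1$ norm of a function or the total mass of the absolute value of a signed measure. We write $v^{\otimes2}=vv^T$. Constants $c$ and $C$ may change from line to line.

\begin{itemize}
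\item[(C1)] $P$ is a law on $\mathbb R^p$ with mean $\theta_0$, and $E|u^T(W-\theta_0)|^q\le1$ for all unit vectors $u$.
\item[(C2)] For some $\gamma\in\{1/2,1\}$ and $q\ge4\gamma$, all $\theta\in\Theta$ and all unit vectors $u$, we have $|u^T\psi(w;\theta)|\le R(w;\theta,u)^\gamma$ for every $w$, and $ER(W;\theta,u)^{q/2}\le1$.
\item[(C3)] $\theta_0\in\Theta$, and $B^{-1}\|\theta-\theta_0\|\le\|E\psi(W;\theta)\|\le B\|\theta-\theta_0\|$ on $\Theta$ for some $B\ge1$.
\item[(C4)] $P$ and $\psi$ are fixed and $\Theta$ is compact. For each $\theta$, the map $\psi(w;\cdot)$ is continuous at $\theta$ for $P$-almost every $w$. There is a function $F$ with $\sup_\theta\|\psi(w;\theta)\|\le F(w)$ and $EF^2<\infty$. The only zero of $E\psi(W;\theta)$ in $\Theta$ is $\theta_0$.
\end{itemize}
The bound one in (C1) and (C2) fixes the scale. Conditions (C2) and (C3) imply that $\Theta$ lies within distance $B$ of $\theta_0$.

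We use four standard facts.
\begin{itemize}
\item[(F1)] Let $f$ be a real polynomial of degree at most $d$ with $|f|\le1$ on $[-1,1]$. Then $|f'(x)|\le\min\{d^2,d(1-x^2)^{-1/2}\}$ on $[-1,1]$. Also $|f(x)|\le(2|x|)^d$ for real $|x|\ge1$, and $|f(z)|\le(2|z|+1)^d$ for complex $z$. These follow from the inequalities of Markov, Bernstein and Chebyshev (Borwein and Erd\'elyi, 1995).
\item[(F2)] If $G$ independent events each have probability at most $\pi$, then at least half of them occur with probability at most $(4\pi)^{G/2}$.
\item[(F3)] For a $1/2$-net $\mathcal U$ of the unit sphere, $\|v\|\le2\max_{u\in\mathcal U}|u^Tv|$.
\item[(F4)] Two laws at total variation distance at most $\eps$ have a common contaminated version, since $1-\eps$ times their maximum has mass at most one (Chen, Gao and Ren, 2018).
\end{itemize}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{th:rcd}}

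By affine equivariance, take $\theta_0=0$ and $\Sigma=I$. Let block $k$ contain $N_k$ outliers $z_i$, with mean $\bar z_k$. Let its clean records have mean $e_k$ and covariance matrix $C_k$. Put $d_k=\hat\theta_k-e_k=(N_k/m)(\bar z_k-e_k)$ and $H_k=\hat V_k^{-1}$. Then
\begin{equation}\label{eq:dec}
\hat V_k=\Big(1-\frac{N_k}m\Big)C_k+\frac1m\sum_i(z_i-\bar z_k)^{\otimes2}+\frac{N_k}m\Big(1-\frac{N_k}m\Big)(\bar z_k-e_k)^{\otimes2}.
\end{equation}
For $N_k\ge1$ the last term is $\{(m-N_k)/N_k\}d_k^{\otimes2}$. For $N_k=0$ we have $d_k=0$.

Let $\mathcal E_k$ be the event that $N_k\le m/2$ and $C_k\succeq I/2$. Discarding records can only decrease a centred sum of squares. Applying Hoeffding's inequality to the clean records in a large fixed ball therefore gives $\pr(\mathcal E_k^c)\le Ce^{-cm}$. Since $\log K=o(m)$, we may work on $\bigcap_k\mathcal E_k$, where $\|H_k\|\le4$. Also $\mathbb E(\|e_k\|^2\mid N_k)\le2p/m$ when $N_k\le m/2$.

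\emph{Part (a).} Let $V_k^\circ$ be the right side of (\ref{eq:dec}) with its first term replaced by $I$ and $e_k$ replaced by zero. It depends only on the outliers, and $V_k^\circ\succeq I$. We have
\[
\|(V_k^\circ)^{-1/2}(\hat V_k-V_k^\circ)(V_k^\circ)^{-1/2}\|\le\|(1-N_k/m)C_k-I\|+2\|e_k\|+\|e_k\|^2=o_p(1).
\]
Hence $H_k-(V_k^\circ)^{-1}$ tends to zero in probability, and it is bounded on $\mathcal E_k$. The vectors $(V_k^\circ)^{-1}m^{1/2}e_k1(N_k\le m/2)$ are independent and centred, with bounded second moments. The Cauchy--Schwarz and Chebyshev inequalities now give
\begin{equation}\label{eq:noise}
K^{-1}\sum_kH_k\,m^{1/2}e_k=o_p(1).
\end{equation}
Write $m^{1/2}\hat\theta_{rcd}=bu$ with $b\ge0$ and $\|u\|=1$. By (\ref{eq:noise}) and the formula for $\hat\theta_{rcd}$,
\begin{equation}\label{eq:foc}
K^{-1}\sum_ku^TH_k(m^{1/2}d_k-bu)=o_p(1).
\end{equation}
The clean blocks contribute $-b\{e^{-\lambda_0}+o_p(1)\}$ to the left side.

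Consider a contaminated block. Let $\kappa_k\in[1/4,1]$ be the minimum of one and the least eigenvalue of $(1-N_k/m)C_k$. Put $y=H_ku$, $v=u^Ty$ and $N_k'=N_km/(m-N_k)$. Since $\|y\|\ge v$, (\ref{eq:dec}) gives
\[
v=y^T\hat V_ky\ge\kappa_kv^2+m(y^Td_k)^2/N_k' .
\]
With $x=\kappa_kv\in[0,1]$, it follows that
\[
m^{1/2}y^Td_k-bv\le\frac{\{N_k'x(1-x)\}^{1/2}-bx}{\kappa_k}\le\frac{(N_k'+b^2)^{1/2}-b}{2\kappa_k}.
\]
Replacing $\kappa_k$ by one and $N_k'$ by $N_k$ changes the last bound by at most $C\{(1-\kappa_k)N_k^{1/2}+N_km^{-1/2}\}$, whose average over $k$ is $o_p(1)$. Put $\pi_1=1-e^{-\lambda_0}$. Jensen's inequality over the contaminated blocks and (\ref{eq:foc}) yield
\[
b\{e^{-\lambda_0}+o_p(1)\}\le\frac{\pi_1}2\big\{(\lambda_0/\pi_1+b^2)^{1/2}-b\big\}+o_p(1).
\]
Without the error terms, the left side increases in $b$, the right side decreases, and they are equal at $b=b^*(\lambda_0)$. This proves the upper bound.

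For $p=1$, let $Q$ be the point mass at $zm^{1/2}$, where $z^2=(e^{\lambda_0}-1)/\lambda_0$. Then $(m^{1/2}d_k,\hat V_k)$ converges in law to $(Nz,1+Nz^2)$, with $N$ Poisson of mean $\lambda_0$. By (\ref{eq:noise}) and the law of large numbers for variables with bounded second moments,
\[
m^{1/2}\hat\theta_{rcd}\to b_*(\lambda_0)=\frac{\mathbb E\{Nz/(1+Nz^2)\}}{\mathbb E\{1/(1+Nz^2)\}}
\]
in probability. As $\lambda_0\to0$, we have $z\to1$ and $b_*\sim\lambda_0/2\sim b^*$. As $\lambda_0\to\infty$, the numerator is asymptotic to $1/z$ and the denominator to $e^{-\lambda_0}+1/(\lambda_0z^2)\sim2e^{-\lambda_0}$. Again $b_*\sim b^*$.

\emph{Part (b).} The estimator is a weighted least squares fit, so
\[
\hat\theta_{rcd}^T\Big(\sum_kH_k\Big)\hat\theta_{rcd}\le\sum_k\hat\theta_k^TH_k\hat\theta_k\le\sum_k\Big(8\|e_k\|^2+\frac{4N_k}m\Big)=O_p\Big\{\frac{K(1+\lambda)}m\Big\}.
\]
Under the first hypothesis, $(1-\eps)^m\ge\min(m,K)^{-1+\delta^2}$ eventually. The clean blocks then give $\sum_kH_k\succeq cK(1-\eps)^mI$ with probability tending to one. Thus $\|\hat\theta_{rcd}\|^2=O_p(m^{-\delta^2}\log m)$.

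Now let $p=1$, so that $\hat\theta_{rcd}$ is a convex combination of the block means. Let $Q$ be the point mass at $z$. If $\lambda\ge(1+\delta)\log K$, take $z=mn$. With probability tending to one no block is clean, and every block mean is at least $n-\max_k|e_k|=n\{1-o_p(1)\}$.

If $\lambda\ge(1+\delta)\log m$, take $z=m^{1+\delta/4}$ and put $S=K/(\eps z^2)$. With probability tending to one, at least half of the blocks have $1\le N_k\le2\lambda$, $|e_k|\le1$ and $C_k\le2$. Hence $\sum_{N_k\ge1}H_k\ge cS$. The clean blocks satisfy
\[
\sum_{N_k=0}H_k(1+|e_k|)=O_p(Ke^{-\lambda})=o_p(S),
\]
because $\eps z^2e^{-\lambda}=\lambda e^{-\lambda}m^{1+\delta/2}\to0$. A contaminated block with $e_k<0$ has $H_k\le2m/(N_kz^2)$. Since $\mathbb E\{N_k^{-1}1(N_k\ge1)\}\le2/\lambda$, the sum of $H_k|e_k|$ over such blocks is also $o_p(S)$. Finally $\hat\theta_k\ge z/m+\min(e_k,0)$ when $N_k\ge1$. Therefore $\hat\theta_{rcd}\ge m^{\delta/4}\{1-o_p(1)\}$.
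\blackbox

\subsection{Proof of Proposition \ref{prop:core}}

\emph{The weight function.} On $[0,1]$ we have $0\le g\le1$, $g(1)=1$ and $g(w)\le w/\{J^2(1-w)\}$. Fact (F1), applied to $2g-1$, gives $1-g(w)\le J^2(1-w)$. Put $a=\alpha/J^2$ and $H=h(e^{-aR})$. Since $1-e^{-x}\le x\le e^x-1$ and $h\le rg$,
\begin{equation}\label{eq:H}
0\le1-H\le\min(1,\alpha R)^r,\qquad 0\le H\le\min\{1,r/(\alpha R)\}.
\end{equation}
By (F1), $|h|\le7^{rJ}$ on the complex unit circle. Cauchy's formula gives $|c_i|\le7^{rJ}$.

\emph{Bias.} Let $A(b)=E'(Ye^{-bR})$, so that $\sum_ic_iA(ia)=E'(YH)$. By (\ref{eq:H}), $|YH|\le(r/\alpha)^\gamma$ everywhere. Since $0\le q/2-\gamma\le r$,
\[
E\{|Y|(1-H)\}\le E\{R^\gamma(\alpha R)^{q/2-\gamma}\}\le\alpha^{q/2-\gamma}.
\]
Consequently, for $C_0$ large,
\begin{equation}\label{eq:bias}
|E'(YH)-EY|\le2\eps(r/\alpha)^\gamma+\alpha^{q/2-\gamma}\le\beta .
\end{equation}

\emph{Second moment of the block weights.} Fix $b=ia$ with $1\le i\le rJ$. Then $a\le b\le r\alpha/J\le\delta/20$. Put
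\[
w=e^{-bR},\quad\omega=w/E'w,\quad\chi=E'\omega^2,\quad\tau=E'(\omega Y),\quad v=E'\{\omega^2(Y-\tau)^2\}.
\]
As $ER\le1$, we have $E'w\ge1-\eps-b\ge1-\delta/10$. Therefore
\[
\chi-1\le\frac{E'(1-w)^2}{(E'w)^2}\le(1+\delta/4)\{\eps+E\min(1,bR)^2\}\le(1+\delta/4)\{\eps+b^{\min(q/2,2)}\}.
\]
By the choice of $\alpha$, $mb^{q/2}\le\delta\lambda/20$ and $mb^2\le J$. Hence
\begin{equation}\label{eq:chi}
m(\chi-1)\le(1+\delta/2)\lambda+2J,\qquad \chi^m\le e^{(1+\delta/2)\lambda+2J}.
\end{equation}
Also $|wY|\le b^{-\gamma}$ and $EY^2\le1$. Using $q\ge4\gamma$ and $m^\gamma\le m$, we obtain
\begin{equation}\label{eq:v}
v+\tau^2\le CE'(wY)^2\le C(1+\eps a^{-2\gamma})\le CJ^4(1+\lambda).
\end{equation}

\emph{Sampling error.} Let $U_k$ be the product of $\omega$ over the records of block $k$, and let $Z_k=U_k(\bar Y_k-\tau)$. Independence gives $\mathbb EU_k=1$, $\mathbb EU_k^2=\chi^m$, $\mathbb EZ_k=0$ and
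\[
\mathbb EZ_k^2=\frac{\chi^{m-1}v}m+\frac{m-1}m\chi^{m-2}\big[E'\{\omega^2(Y-\tau)\}\big]^2 .
\]
Because $E'\{\omega(Y-\tau)\}=0$, the term in square brackets equals $E'\{(\omega-1)\omega(Y-\tau)\}$. Its square is at most $(\chi-1)v$. Thus
\begin{equation}\label{eq:Z}
\mathbb EZ_k^2\le m^{-1}v\chi^m\{1+m(\chi-1)\}.
\end{equation}
Let $\bar U$ and $\bar Z$ be averages over the $L$ blocks. Definition (\ref{eq:A}) gives the identity
\[
\hat A(b)-A(b)=(E'w)\big\{\bar U^{1/m-1}\bar Z+\tau(\bar U^{1/m}-1)\big\}.
\]
If $\bar U\ge1/2$, its absolute value is at most $2|\bar Z|+2|\tau||\bar U-1|/m$. The variables $U_k$ are non-negative, so $\mathbb Ee^{-sU_k}\le\exp(-s+s^2\chi^m/2)$ for $s>0$. Chernoff's bound gives
\[
\pr(\bar U<1/2)\le\exp\{-L/(8\chi^m)\}.
\]

Let $\mathcal E$ be the event that $\bar U\ge1/2$ for all $rJ$ values of $b$. For $C_0$ large, (\ref{eq:chi}) gives $\Lambda_0\ge8\chi^m\{1+\log(rJ)\}$ for each of them. Hence $\pr(\mathcal E^c)\le e^{-L/\Lambda_0}$ when $L\ge\Lambda_0$. By Minkowski's inequality and (\ref{eq:chi})--(\ref{eq:Z}),
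\[
\mathbb E\big[\{\hat\mu-E'(YH)\}^21_{\mathcal E}\big]\le\frac{C(rJ7^{rJ})^2J^4(1+\lambda)(\lambda+J)\,e^{(1+\delta/2)\lambda+2J}}{mL}\le\frac{\Lambda_0}{mL},
\]
again for $C_0$ large. Markov's inequality and (\ref{eq:bias}) finish the proof.
\blackbox

\subsection{Proof of Theorem \ref{th:upper}}

For $C$ large, the condition on $K$ implies $L\ge\max(L_0,5\Lambda_0)$ and $L\ge K/(4G)$. In particular, the two steps of Section 3.2 use disjoint blocks. Fix a group and a direction $u$, and put $X=u^T(W-\theta_0)$.

We first bound the pilot value $c$. A block is clean and has average $X^2$ at most two with probability at least $(1-\eps)^m/2\ge e^{-(1+\delta)\lambda}/2$. So one of the first $L_0$ blocks has variance at most two, except with probability $e^{-5}$. By (F2), the probability that one of these blocks has $|X|>M$ for at least half of its records is at most
\[
11e^{2\eps m}\{4(\eps+M^{-2})\}^{m/2}.
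\]
This is below $0.01$ for every $m\ge1$ when $\eps_0$ is small and $M$ is large. Outside these two events, the selected block has variance at most two, and half of its values of $X$ lie in $[-M,M]$. Hence $|c-u^T\theta_0|\le M+2$.

Condition on such a value of $c$. By (C1), $E|Y|^q\le1$. Apply Proposition \ref{prop:core} with $\gamma=1/2$ and $x=10\{\Lambda_0/(mL)\}^{1/2}$. The value returned by the group is within $\eta=(M+3)(\beta+x)$ of $u^T\theta_0$, except with total probability at most $2e^{-5}+0.02<1/25$.

By (F2), $|\hat\mu_u-u^T\theta_0|\le\eta$ for all $u\in\mathcal U$, except with probability $5^p(2/5)^G\le e^{-t}$. The definition of $\hat\theta_{tilt}$ then gives $|u^T(\hat\theta_{tilt}-\theta_0)|\le2\eta$ on $\mathcal U$, and (F3) gives $\|\hat\theta_{tilt}-\theta_0\|\le4\eta$. Since $mL\ge n/(4G)$, this is the stated bound.
\blackbox

\subsection{Proof of Theorem \ref{th:lower}}

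It suffices to prove each term separately. If two admissible models have means $\theta$ and $\theta'$, and the laws of the observed quantities are at total variation distance less than $1/2$, then the minimax error is at least $\|\theta-\theta'\|/2$. Normal laws with unit variances satisfy (C1) after multiplication by a constant depending on $q$, so we work with unit variances. Scalar examples are embedded in $\mathbb R^p$ by setting the other coordinates to zero.

\emph{Step 1: the full-data terms.} For $Q=P=\mathcal N(\theta_0,I)$, the sample mean is minimax for the loss $1(\|\hat\theta-\theta_0\|>\rho)$. This gives $c(p/n)^{1/2}$. Next, the law with mass $1-\eps$ at zero and mass $\eps$ at $\eps^{-1/q}/2$ satisfies (C1). It is a contaminated version both of itself and of the point mass at zero. This gives $c\eps^{1-1/q}$.

\emph{Step 2: erasing blocks.} Compare $P=\mathcal N(0,1)$ with $P=\mathcal N(\theta,1)$, taking $Q=\mathcal N(0,z^2)$ in both models. A block summary is equivalent to $(z^{-1}\sum_iW_i,\,z^{-2}\sum_iW_i^2)$. Given that the block has $N\ge2$ outliers, their contribution to this pair has a density on $\mathbb R^2$ that does not depend on $z$. The clean records add an independent shift that tends to zero as $z\to\infty$. Translation is continuous in $L^1$, so the conditional laws in the two models merge in total variation.

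Now reveal the number of outliers in every block, and all labelled records in blocks with $N\le1$. The probability that $N\le1$ is $\pi\le2(1+\lambda)e^{-\lambda}$. The revealed data have Kullback--Leibler divergence at most $n\pi\theta^2/2$. They include any records at all with probability at most $K\pi$. By Pinsker's inequality, the total variation distance between the two models is at most
\[
\min\{|\theta|(n\pi)^{1/2}/2,\;K\pi\}+o(1)\qquad\text{as }z\to\infty .
\]
Taking $\theta=(n\pi)^{-1/2}/2$ gives the third term of (\ref{eq:lower}). If $K\pi<1/2$, then $\theta$ may be arbitrarily large, which proves (a).

\emph{Step 3: matching moments.} We treat the last term of (\ref{eq:lower}) and statement (b) together. In the first case let $d=2$ and $T(x)=(x,x^2)$. In the second let $d=1$ and $T(x)=x$. A block reports $\sum_iT(W_i)$. Write $P_\theta=\mathcal N(\theta,1)$ and put
\[
j=\lceil\log n\rceil+3,\qquad D=c_1(jm)^{1/(2d)},\qquad\theta=\min\{1,\eps D/(6j)\},
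\]
where $c_1$ is a small absolute constant. In both cases $\theta$ has the claimed order.

Let $C_1$ be a large constant, chosen after $c_1$. If $m<C_1j$, then $\theta\le C\eps$, and (F4) applied to $P_0$ and $P_\eps$ gives the result. Assume therefore that $m\ge C_1j$. Then $D/j^{1/2}$ is as large as we please, so
\begin{equation}\label{eq:mom}
\int(4|x|/D)^{2j}\,dP_s\le1\qquad(0\le s\le1).
\end{equation}

Let $f$ be a polynomial of degree at most $2j$ with $|f|\le1$ on $[-D,D]$. By (F1), $|f'|\le3j/D$ on $[-D/2,D/2]$. A second use of (F1) gives $|f'(x)|\le(3j/D)\max(1,4|x|/D)^{2j}$ on the real line. By (\ref{eq:mom}),
\[
\Big|\int f\,d(P_\theta-P_0)\Big|\le\int_0^\theta\!\!\int|f'|\,dP_s\,ds\le6j\theta/D\le\eps .
\]
The Hahn--Banach and Riesz theorems give a signed measure $\nu$ on $[-D,D]$, with $\|\nu\|_1\le\eps$, such that
\[
\Delta=P_\theta-P_0-\nu
\]
annihilates all polynomials of degree at most $2j$. In particular, the positive and negative parts $\nu^+$ and $\nu^-$ have equal mass. Define probability measures $Q_0$ and $Q_1$ by taking $\eps Q_0$ and $\eps Q_1$ to be $(1-\eps)\nu^+$ and $(1-\eps)\nu^-$, each completed by the same mass at zero. The laws
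\[
P_0'=(1-\eps)P_0+\eps Q_0,\qquad P_1'=(1-\eps)P_\theta+\eps Q_1
\]
satisfy $P_1'-P_0'=(1-\eps)\Delta$.

\emph{Step 4: smoothing by the clean records.} Let $f_l$ be the density of the sum of $T$ over $l\ge4$ independent records from $P_s$, where $s\in\{0,\theta\}$. We claim that
\begin{equation}\label{eq:der}
\|v^T\nabla f_l\|_1\le C\|v\|\,l^{-1/2}.
\end{equation}
For $d=1$ this is immediate. For $d=2$ we have $f_l(x,y)=\varphi(x)\zeta(y-x^2/l)$, where $\varphi$ is the $\mathcal N(ls,l)$ density and $\zeta$ is the $\chi^2_{l-1}$ density. Both are absolutely continuous and unimodal, with maxima at most $Cl^{-1/2}$. So $\|\varphi'\|_1+\|\zeta'\|_1\le Cl^{-1/2}$. Since $\int|2x/l|\varphi(x)\,dx\le C$, (\ref{eq:der}) follows.

Take $l=\lceil m/8\rceil$. Write $f_l$ as a convolution of $j$ such densities, each based on at least $\lfloor l/j\rfloor\ge4$ records, and differentiate each factor once. As $j!\ge(j/e)^j$,
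\[
\frac1{j!}\|(v^T\nabla)^jf_l\|_1\le\{C\|v\|(jm)^{-1/2}\}^j .
\]
Expand $f_l(\cdot-T(x))$ in $L^1$ by Taylor's formula to order $j-1$. The Taylor polynomial has degree less than $2j$ in $x$, so $\Delta$ annihilates it. Moreover $\|T(x)\|\le2\max(D,|x|)^d$, and (\ref{eq:mom}) gives $\int\|T\|^j\,d|\Delta|\le5(2D^d)^j$. Let $\Delta_T$ be the image of $\Delta$ under $T$. For $c_1$ small,
\begin{equation}\label{eq:smooth}
\|\Delta_T*f_l\|_1\le5\{2CD^d(jm)^{-1/2}\}^j\le5e^{-j}.
\end{equation}

Finally, change the laws of the $n$ records from $P_0'$ to $P_1'$ one at a time. Each change alters the law of one block sum by $(1-\eps)\Delta_T$ convolved with the law of the sum over the other $m-1$ records. At least $(m-1)/2$ of these records share a law. At least $l$ of those are clean, except with probability $e^{-cm}\le e^{-j}$. Condition on the labels. Convolution with a probability measure does not increase $\|\cdot\|_1$, and $\|\Delta\|_1\le3$. By (\ref{eq:smooth}), each change therefore has norm at most $8e^{-j}$. The total variation distance between the two laws of all summaries is at most $4ne^{-j}<1/2$, as required.
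\blackbox

\subsection{Proof of Corollary \ref{cor}}

For (b), apply Theorem \ref{th:upper} with $t=2$, with $\delta/2$ in place of $\delta$, and with $J=\lceil\delta\lambda/(2C)\rceil$. Then $\Lambda\le e^Ce^{(1+\delta)\lambda}$, and
\[
\eps m^{1/4}J^{-3/4}=\eps^{3/4}\lambda^{1/4}J^{-3/4}\le C'\eps^{3/4}\le C'\eps^{1-1/q}.
\]
The matching lower bound consists of the first two terms of (\ref{eq:lower}).

Condition (C1) with $q>4$ implies (C1) with $q=4$. The first statement of (a) therefore follows from (b), because $e^{(1+\delta)\lambda}\le K^{1-\delta^2}$. The second follows from Theorem \ref{th:lower}(a).

For (c), take $t=2$ and $J=\lfloor\delta\log n/(2C)\rfloor$ in Theorem \ref{th:upper}. For large $n$ we have $(p+2)\Lambda\le\min(K,n\rho_n^2)$, so $\rho^*\le C'\rho_n$. The hypothesis also gives $\lambda\le\log n$, and hence $\eps m^{1/4}(\log n)^{-3/4}\le1$. Thus (\ref{eq:lower}) gives $\rho^*\ge c\rho_n$.
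\blackbox

\subsection{Proof of Theorem \ref{th:gen}}

Put $M_1=2000B$ and $x_\theta=M_1s+\|\theta-\theta_0\|/(4B)$. We show that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:grid}
|\hat\mu(\theta,u)-u^TE\psi(W;\theta)|\le\beta+x_\theta
\end{equation}
for all grid points $\theta$ and all $u\in\mathcal U$.

Choosing $C$ large makes $\Lambda/\Lambda_0$ as large as needed. Then $L\ge\Lambda_0$, $LG\ge K/2$ and $8\Lambda_0/(mL)\le s^2$. By Proposition \ref{prop:core} and (F2), a given pair $(\theta,u)$ violates (\ref{eq:grid}) with probability at most
\[
8^{G/2}e^{-K/(4\Lambda_0)}+(s/x_\theta)^G .
\]
There are at most $(15Bn^{1/2})^p$ pairs. By the condition on $K$, the first terms sum to at most $e^{-t}/2$.

For the second terms, assign $\theta$ to the least integer $i\ge0$ with $\|\theta-\theta_0\|\le4BM_1s2^i$. At most $(9BM_12^i)^p$ grid points are assigned to $i$, and each has $x_\theta\ge M_1s2^{i-1}$. Since $G/2\ge p+t$, the second terms sum to at most
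\[
\sum_{i\ge0}(45BM_12^i)^p\Big(\frac{2^{1-i}}{M_1}\Big)^G\le\sum_{i\ge0}\Big(\frac{180B}{M_12^i}\Big)^{G/2}\le\frac{e^{-t}}2 .
\]

Suppose that (\ref{eq:grid}) holds. Some grid point is within $s$ of $\theta_0$, and the criterion there is at most $\beta+(B+M_1+1)s$. By (F3) and (C3), the criterion at $\tilde\theta$ is at least $\|\tilde\theta-\theta_0\|/(4B)-\beta-M_1s$. Comparing the two gives $\|\tilde\theta-\theta_0\|\le4B\{2\beta+(B+2M_1+1)s\}$.
\blackbox

\subsection{Proof of Proposition \ref{prop:cons}}

The number of clean blocks tends to infinity in probability. With probability tending to one, the first clean block has $\|\psi_k(\theta_0)\|\le m^{-1/4}$ and average $F^2$ at most $EF^2+1$. That block reports, so $\tr\hat V_{k^*}\le EF^2+1$.

Fix $\eta>0$ and choose $z$ with $P(F>z)<\eta$ and $E\{F1(F>z)\}<\eta$. Call a record regular if it is clean and $F\le z$. By compactness, continuity and dominated convergence, the coordinates of $\psi(\cdot;\theta)1(F\le z)$ can be covered by finitely many bounded brackets of arbitrarily small $L^1(P)$ width. Hoeffding's inequality shows that, for large $n$ and with probability at least $1-CKe^{-cm}\to1$, every block has at most $2\eta m$ irregular records and satisfies
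\[
\sup_\theta\Big\|\frac1m\sum_{i\text{ regular}}\psi(W_{k,i};\theta)-E\psi(W;\theta)\Big\|\le3\eta .
\]
None of these events depends on $Q$. By the Cauchy--Schwarz inequality, the irregular records contribute at most $(2\eta\,\tr\hat V_k)^{1/2}$ in norm to $\psi_k(\hat\theta_k)$. Hence, at $\theta=\hat\theta_{k^*}$,
\[
\|E\psi(W;\theta)\|\le m^{-1/4}+3\eta+\{2\eta(EF^2+1)\}^{1/2}.
\]
The function $E\psi(W;\theta)$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. Since $\eta$ is arbitrary, $\hat\theta_{k^*}\to\theta_0$ in probability.
\blackbox

\end{document}
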